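# Worst-case rates of a BFGS method using a modified secant equation: a transition at condition number four

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Using a modified secant equation for unconstrained optimization* combines the function value correction of Zhang and Xu with a gradient shift, and obtains a BFGS method that is globally convergent without convexity. We ask whether this method keeps the linear rate of classical BFGS on uniformly convex functions with Lipschitz gradient. The answer depends on the condition number $\kappa$. With Wolfe steps, the error in function value decays linearly if $\kappa<4$, is $O(1/k)$ if $\kappa=4$, and is $O(1/\sqrt k)$ if $\kappa>4$. For nonconvex functions that are bounded below and have Lipschitz gradient, the least gradient norm is $O(k^{-1/6})$.

All three sublinear bounds are sharp in every dimension $n\ge2$ when the Armijo constant is below $1/3$. At $\kappa=4$ our example uses a specially chosen initial matrix. As bounds uniform over the function class, they remain sharp for $C^\infty$ objectives, although each fixed $C^2$ uniformly convex objective is eventually minimized at least linearly.

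## 1 Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ has a Lipschitz continuous gradient. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A secant method takes the step $s_k=x_{k+1}-x_k$ along $d_k=-B_k^{-1}g_k$. The classical BFGS method then sets
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad y_k=g_{k+1}-g_k. \tag{2}$$

Byrd and Nocedal [2] analysed this method by a trace and determinant potential, which gives linear convergence on uniformly convex functions. Jin, Jiang and Mokhtari [7] obtained an explicit linear rate for every $\mu$-strongly convex function with $L$-Lipschitz gradient, whatever the value of $\kappa=L/\mu$. Ding, Jin, Yang and Zhou [5] proved the rate $O(1/k)$ for convex functions with Lipschitz gradient and a bounded level set. For nonconvex functions, Li and Fukushima [8] secured convergence by adding a multiple of $s_k$ to $y_k$.

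Zhang, Deng and Chen [13] and Zhang and Xu [14] gained one order of accuracy in the curvature along $s_k$ by replacing $y_k$ in (2) with
$$y_k^\sharp=y_k+\frac{\vartheta_k}{\|s_k\|^2}s_k,\qquad \vartheta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{3}$$
Yabe and Takano [12] used this correction, with a constant weight $\rho$, in a conjugate gradient method. Their theorem for uniformly convex functions requires $\rho<L/(3(L-\mu))$, which for $\rho=1$ means $\kappa<3/2$. The method of [1] joins (3) to a shift of Li–Fukushima type. It is shown there that $\liminf\|g_k\|=0$ without convexity, but no global rate is given.

It is natural to ask what these modifications cost on problems that classical BFGS already solves at a linear rate. With $\delta_k=f_k-\inf f$, we prove the following bounds for the method of [1] on functions with Lipschitz gradient.

| Objective | Bound | Attained with |
|---|---|---|
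| uniformly convex, $\kappa<4$ | $\delta_k\le\delta_0e^{-ck}$ | |
| uniformly convex, $\kappa=4$ | $\delta_k=O(k^{-1})$ | exact line searches, a chosen $B_0$ |
| uniformly convex, $\kappa>4$ | $\delta_k=O(k^{-1/2})$ | strong Wolfe steps, any $B_0$ |
| bounded below | $\min_{j<k}\lVert g_j\rVert=O(k^{-1/6})$ | strong Wolfe steps, any $B_0$ |

The last column assumes $n\ge2$ and an Armijo constant below $1/3$. The experiments in [1] use $0.001$. In the last row the example depends on the number of iterations.

Thus, for every $\kappa>4$, the worst case of the modified method is slower than that of classical BFGS on merely convex functions. The same construction shows that the update based on (3), used without a safeguard, can fail to converge at $\kappa=4$, even with exact line searches and positive definite matrices. We know of no earlier determination of this threshold or these rates.

Our upper bounds use the potential of [2] in the manner of [5]. The examples use the interpolation theorem of Taylor, Hendrickx and Glineur [11]. They also use the fact that conjugacy fixes the next direction in the plane, as do the nonconvex examples of Powell [10], Dai [3] and Diao [4]. The nearest construction is that of Liu, Wang, Wen, Zhang and Yuan [9] for the DFP method, which also has small turns and alternately perturbed gradients. Those examples concern the standard secant equation. Here the function values steer the iteration.

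Section 2 states the method and the identity behind the number four. Section 3 proves the upper bounds, and Section 4 shows that they are attained.

## 2 Modified secant equation

For a constant $\gamma>0$, the secant equation of [1] is $B_{k+1}s_k=y_k^*$, where
$$y_k^*=\bar y_k+\gamma\|g_k\|^2s_k+\max\Big\{-\frac{\bar y_k^Ts_k}{\|s_k\|^2},0\Big\}s_k,\qquad \bar y_k=y_k+\rho_k\frac{\vartheta_k}{\|s_k\|^2}s_k. \tag{4}$$
Here $\rho_k=e^{-\|s_k\|}$ if $\|s_k\|\le1$, and $\rho_k=0$ otherwise.

**Algorithm 1** ([1], with zero tolerance).

**Step 1:** Choose $0<\sigma_1<\sigma_2<1$, a point $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

**Step 2:** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 3:** Find $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$, such that
$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k. \tag{5}$$

**Step 4:** Apply (2) with $y_k^*$ in place of $y_k$. Increase $k$ and return to Step 2.

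A strong Wolfe step also satisfies $|g_{k+1}^Ts_k|\le\sigma_2|g_k^Ts_k|$. By the *Zhang–Xu method* we mean the same algorithm with $y_k^\sharp$ in place of $y_k^*$ and no safeguard. As long as $s_k^Ty_k^\sharp>0$, it is the case $\gamma=0$, $\rho_k=1$ of (4).

For $\mu<L$, let $\mathcal F_{\mu,L}$ consist of the differentiable functions on $\mathbb R^n$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. In particular, $\mathcal F_{-L,L}$ is the class of functions with $L$-Lipschitz gradient. For any family of triples $(x_k,g_k,f_k)$, put
$$Q_{kl}=f_k-f_l-g_l^T(x_k-x_l)-\frac\mu2\|x_k-x_l\|^2-\frac{\|g_k-g_l-\mu(x_k-x_l)\|^2}{2(L-\mu)}. \tag{6}$$
The next lemma is essentially the theorem of [11]. We give the argument because we need infinite families and smooth interpolants.

**Lemma 2.1.** *A bounded family of triples is interpolated by some $f\in\mathcal F_{\mu,L}$ if and only if all $Q_{kl}\ge0$. If the family is finite and $Q_{kl}>0$ for $k\ne l$, then $f$ can be taken in $C^\infty$.*

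**Proof:** Necessity is the standard inequality for the convex function $f-\frac\mu2\|\cdot\|^2$, whose gradient is $(L-\mu)$-Lipschitz. Conversely, put $\xi_k=g_k-\mu x_k$ and
$$q_k(\xi)=\xi^Tx_k-f_k+\frac\mu2\|x_k\|^2+\frac{\|\xi-\xi_k\|^2}{2(L-\mu)},\qquad q=\sup_kq_k .$$
The function $q$ is finite and $(L-\mu)^{-1}$-strongly convex. Since $q_l(\xi_l)-q_k(\xi_l)=Q_{kl}\ge0$, we have $q(\xi_l)=q_l(\xi_l)$ and $x_l\in\partial q(\xi_l)$. Hence $f=q^*+\frac\mu2\|\cdot\|^2$, where $q^*$ is the convex conjugate, belongs to $\mathcal F_{\mu,L}$ and interpolates the data.

In the finite strict case, $q=q_l$ near $\xi_l$. So $f$ is a quadratic with Hessian $LI$ near each $x_l$. Convolution with an even mollifier of small support preserves the class and the gradients $g_l$. It adds the same small constant to every $f_l$, and we subtract that constant. ∎

**Theorem 2.1.** *Any two triples with indices $k$ and $k+1$, and with $s_k\neq0$, satisfy*
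$$s_k^Ty_k^\sharp=\frac{4\mu-L}{3}\|s_k\|^2+\frac{3}{L-\mu}\Big\|y_k-\frac{L+2\mu}{3}s_k\Big\|^2+6Q_{k,k+1}. \tag{7}$$

**Proof:** By (3), $s_k^Ty_k^\sharp=6(f_k-f_{k+1}+g_{k+1}^Ts_k)-2s_k^Ty_k$. With $r=y_k-\mu s_k$, definition (6) turns this into
$$s_k^Ty_k^\sharp=6Q_{k,k+1}+\mu\|s_k\|^2-2r^Ts_k+\frac{3\|r\|^2}{L-\mu}.$$
Completing the square in $r$ gives (7). ∎

Consequently $s_k^Ty_k^\sharp\ge\frac13(4\mu-L)\|s_k\|^2$ on $\mathcal F_{\mu,L}$. Equality holds in one variable when $f''=L$ on the first third of the step and $f''=\mu$ on the rest. So the remark in [1] that uniform convexity makes $s_k^Ty_k^\sharp$ positive needs the restriction $\kappa<4$.

## 3 Convergence analysis

We use two assumptions, of which the second implies the first.

**Assumption A.** $f$ is bounded below, and its gradient is $L$-Lipschitz on $\mathbb R^n$.

**Assumption B.** $f\in\mathcal F_{\mu,L}$ with $0<\mu<L$. We write $\kappa=L/\mu$.

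Assumption A gives $\|g_k\|^2\le2L\delta_k$, and Assumption B gives $\|g_k\|^2\ge2\mu\delta_k$. All statements refer to iterations before termination. In this section, $c$ and $C$ denote positive constants that depend only on $n,\mu,L,\gamma,\sigma_1,\sigma_2,B_0$ and an upper bound for $\delta_0$. Put
$$p_k=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad z_k=\frac{s_k^Ty_k^\sharp}{\|s_k\|^2},\qquad m_k=\frac{s_k^Ty_k^*}{\|s_k\|^2},\qquad M_k=\frac{\|y_k^*\|^2}{s_k^Ty_k^*}.$$

**Lemma 3.1.** *Under Assumption A,*
$$\gamma\|g_k\|^2\le m_k\le C,\qquad M_k\le C+L^2/m_k.$$
*Under Assumption B with $\kappa\le4$, we also have $m_k\ge(4\mu-L)/3$ and $M_k\le C$.*

**Proof:** The vectors $y_k$ and $y_k^*$ have the same component orthogonal to $s_k$. Denote its length by $|w_k|\,\|s_k\|$, so that $|w_k|\le L$. Then
$$m_k=\gamma\|g_k\|^2+\max\{(1-\rho_k)p_k+\rho_kz_k,\,0\},\qquad M_k=m_k+\frac{w_k^2}{m_k}. \tag{8}$$
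The first claims follow from $|p_k|\le L$, $|\vartheta_k|\le3L\|s_k\|^2$ and $\|g_k\|^2\le2L\delta_0$.

Now let $\kappa\le4$. We have $p_k\ge\mu$, and $s_k^Ty_k\ge\|y_k\|^2/L$ gives $p_k\ge w_k^2/L$. By (7),
$$z_k\ge\frac{4\mu-L}{3}+\frac{3w_k^2}{L-\mu}.$$
Thus both $p_k$ and $z_k$ are at least $\max\{(4\mu-L)/3,\ w_k^2/L\}$. By (8) the same holds for $m_k$, and $M_k\le m_k+L$. ∎

The following lemma is the argument of [2, 5], with the dependence on $M$ recorded.

**Lemma 3.2.** *Let Assumption A hold. If $M\ge1$ and $M_j\le M$ for all $j<k$, then*
$$\sum_{j<k}\frac{\delta_j-\delta_{j+1}}{m_j\|g_j\|^2}\ge c\,k\,M^{-1-n/k}. \tag{9}$$

**Proof:** Let $\Psi_j=\operatorname{tr}(B_j/M)-\ln\det(B_j/M)$. Then $\Psi_j>0$ and $\Psi_0\le C+n\ln M$. Let $\theta_j$ be the angle between $s_j$ and $-g_j$, and put $t_j=\|B_js_j\|^2/(Ms_j^TB_js_j)$. The trace and determinant formulas for the BFGS update give
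$$\Psi_{j+1}-\Psi_j=\frac{M_j}{M}-t_j+\ln t_j+\ln\frac{M\cos^2\theta_j}{m_j}\le\ln\frac{M\cos^2\theta_j}{m_j}.$$
Hence the geometric mean of $\cos^2\theta_j/m_j$ over $j<k$ is at least $M^{-1}e^{-\Psi_0/k}\ge cM^{-1-n/k}$. Conditions (5) imply
$$\delta_j-\delta_{j+1}\ge\frac{\sigma_1(1-\sigma_2)}{L}\|g_j\|^2\cos^2\theta_j .$$
The arithmetic–geometric mean inequality now gives (9). ∎

**Theorem 3.1.** *Every run of Algorithm 1 satisfies the following for $k\ge1$.*

*(a) Under Assumption B with $\kappa<4$, $\delta_k\le\delta_0e^{-ck}$. The Zhang–Xu method is then well defined and satisfies such a bound too.*

*(b) Under Assumption B with $\kappa=4$, $\delta_k\le C/k$.*

*(c) Under Assumption B with any $\kappa$, $\delta_k\le C/\sqrt k$.*

*(d) Under Assumption A, $\min_{j<k}\|g_j\|\le Ck^{-1/6}$.*

**Proof:** (a) By Lemma 3.1 we may take $M=C$, and $m_j\|g_j\|^2\ge c\delta_j$. Hence (9) gives
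$$\ln\frac{\delta_0}{\delta_k}\ge\sum_{j<k}\frac{\delta_j-\delta_{j+1}}{\delta_j}\ge ck .$$
This argument allows $\gamma=0$ and $\rho_k=1$.

(b) For every $\kappa$ we have $m_j\|g_j\|^2\ge\gamma\|g_j\|^4\ge4\gamma\mu^2\delta_j\delta_{j+1}$. Inserting this in (9) and telescoping, we get
$$1/\delta_k\ge ckM^{-1-n/k}. \tag{10}$$
For $\kappa=4$ we may take $M=C$.

(c) We may suppose $\delta_k\ge k^{-1/2}$. Then $m_j\ge2\gamma\mu k^{-1/2}$ for $j<k$, so $M=C\sqrt k$ is admissible. As $M^{n/k}\le C$, (10) gives $1/\delta_k\ge c\sqrt k$.

(d) Let $\eta=\min_{j<k}\|g_j\|$, and suppose $\eta\ge k^{-1/6}$. Then $M=Ck^{1/3}$ is admissible, and (9) gives $\delta_0/(\gamma\eta^4)\ge ck^{2/3}$. ∎

The proof of (a) applies whenever $m_k$ stays away from zero. Under Assumption B this covers three further situations, for every $\kappa$:

- The function values are not used, that is, $\rho_k=0$.
- The number $\vartheta_k$ is replaced by $\max\{\vartheta_k,(\beta-1)s_k^Ty_k\}$ with $0<\beta<1$, the customary safeguard for (3) (see [13, 14]). Then $m_k\ge\beta\mu$.
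- The function $f$ is fixed and $C^2$. Then $x_k$ converges by (c), so $\vartheta_k=o(\|s_k\|^2)$ and eventually $m_k\ge\mu/2$. The constants now depend on $f$.

## 4 Worst-case examples

Throughout this section $\sigma_1<1/3$ and $n\ge2$.

Replacing $(f,B_0,\gamma)$ by $(\lambda f,\lambda B_0,\gamma/\lambda)$ leaves the iterates unchanged. Since $\gamma$ will be arbitrary, we may assume $\mu=1/2$ and $L=\kappa/2$ in the convex examples.

It also suffices to treat $n=2$. For larger $n$, place the example in a plane spanned by two eigenvectors of $B_0$, and add half the squared distance to that plane. The iterates stay in the plane, and the updates leave it invariant. We identify $\mathbb R^2$ with $\mathbb C$, so that $v^Ts=|s|^2\operatorname{Re}(v/s)$.

We first prescribe points and gradients on a spiral. We then choose function values that make the algorithm follow it, and finally verify the conditions of Lemma 2.1.

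### 4.1 Points and gradients

Let $\varepsilon>0$ be small. The symbols $O$, $o$ and $\sim$ refer to $\varepsilon\to0$ and are **uniform in all indices**; $A\sim B$ means $A=(1+o(1))B$. We treat three cases together.

| Case | Method | $\tau$ | $R_0$ | $\phi_{j+1}$ |
|---|---|---|---|---|
| I | Algorithm 1 | $0$ | $\varepsilon^2$ | $\phi_je^{-a\phi_j^2}$ |
| II | Algorithm 1 | $\varepsilon^{1/4}$ | $\varepsilon$ | $\phi_je^{-2a\phi_j^2}$ |
| III | Zhang–Xu ($\gamma=0$, $\rho_k=1$) | $0$ | $\varepsilon$ | $\phi_j-\phi_j^{5/2}$ |

The recurrences hold for $j\ge0$, with $\phi_{-1}=\phi_0=\varepsilon$ and
$$b=\frac{(1-\tau)^2+\tau^2}{6}\sim\frac16,\qquad a=\frac12-b\sim\frac13 .$$
In every case,
$$0\le\phi_j-\phi_{j+1}\le\phi_j^{5/2}. \tag{11}$$

Put $\zeta(\phi)=i\phi-a\phi^2$, and define the *vertices* and *edges* by
$$X_0=R_0,\qquad X_{j+1}=e^{\zeta(\phi_j)}X_j,\qquad S_j=X_{j+1}-X_j .$$
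Let $R_j=|X_j|$. Then $|S_j|\sim R_j\phi_j$, and
$$R_j=\varepsilon\phi_j\ \text{ in Case I},\qquad R_j^2=\varepsilon\phi_j\ \text{ in Case II}. \tag{12}$$
By (11), $S_{j+1}/S_j=e^{\zeta(\phi_j)}(1+O(\phi_j^{3/2}))$. So the turning angle $\omega_j=\arg(S_{j+1}/S_j)$ satisfies $\omega_j\sim\phi_j$.

Next let
$$t(\phi)=\operatorname{Re}\frac1{1-e^{-\zeta(\phi)}},\qquad \chi(\phi)=1-t(\phi)\big(1-e^{-\zeta(\phi)}\big).$$
We have $\operatorname{Re}(1/\zeta)=-a/(1+a^2\phi^2)$, and the function $(1-e^{-\zeta})^{-1}-\zeta^{-1}=\frac12+\frac\zeta{12}+\cdots$ is analytic at zero. Therefore
$$t(\phi)=b+O(\phi^2),\qquad \chi(\phi)=1-ib\phi+O(\phi^2),\qquad \chi'(\phi)=O(1).$$

At $X_j$ we prescribe the gradient $G_j=\chi(\phi_{j-1})X_j$. Then $G_{j+1}=X_{j+1}-t(\phi_j)S_j$ is orthogonal to $S_j$. More precisely,
$$G_{j+1}=-i\Gamma_jS_j,\qquad 0<\Gamma_j\sim1/\phi_j. \tag{13}$$
By (11),
$$P_j:=\frac{G_{j+1}-G_j}{S_j}=\chi(\phi_j)+\big(\chi(\phi_j)-\chi(\phi_{j-1})\big)\frac{X_j}{S_j}=1-ib\phi_j+O(\phi_j^{3/2}). \tag{14}$$
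In particular $G_j^TS_j=-|S_j|^2\operatorname{Re}P_j<0$.

In Cases I and III we take $(x_k,g_k)=(X_k,G_k)$. In Case II the sequence $(x_k)$ is $X_0,\tilde X_0,X_1,\tilde X_1,\dots$, where the *inserted points* and their gradients are
$$\tilde X_j=X_{j+1}-\tau S_j,\qquad \tilde G_j=\tau G_j+(1-\tau)G_{j+1}+i\tau^2S_j .$$
By (13) and (14),
$$\operatorname{Re}(\tilde G_j/S_j)\sim-\tau,\qquad \operatorname{Im}(\tilde G_j/S_j)\sim-1/\phi_j. \tag{15}$$

### 4.2 Function values

Once the points and gradients of a step are given, prescribing $\vartheta$ is the same as prescribing the change in $f$.

**Lemma 4.1.** *Consider a step $s$, with $|s|<1$ and weight $\rho$, along which the gradient changes from $g$ to $g_+=g+(p+iw)s$. Let $m>\gamma|g|^2$, and suppose that*
$$\vartheta=\rho^{-1}\big(m-\gamma|g|^2-p\big)|s|^2. \tag{16}$$
*Then $y^*=(m+iw)s$, and the next direction $d_+$ has the following properties.*

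*(a) If $s$ is a positive multiple of $S_j$, $g_+=G_{j+1}$ and $m=-w\tan\omega_j$, then $d_+$ is a positive multiple of $S_{j+1}$.*

*(b) If $g_+$ is a negative multiple of $(m+iw)s$, then $d_+$ is a positive multiple of $s$.*

**Proof:** By (16), $\bar y=(m-\gamma|g|^2+iw)s$. The maximum in (4) is therefore zero, and $y^*=(m+iw)s$. The new matrix $B_+$ is symmetric positive definite, with $B_+^{-1}y^*=s$. This proves (b).

In (a), $d_+^Ty^*=-g_+^Ts=0$. The vector $y^*=iw(1+i\tan\omega_j)s$ is also orthogonal to $S_{j+1}$. So $d_+$ and $S_{j+1}$ are parallel, and both have negative inner product with $G_{j+1}$. ∎

Write $y_k=(p_k+iw_k)s_k$. For a step ending at $X_{j+1}$, define $m_k=-w_k\tan\omega_j$. For a step ending at $\tilde X_j$, define
$$m_k=w_k\,\frac{\operatorname{Re}(\tilde G_j/S_j)}{\operatorname{Im}(\tilde G_j/S_j)} .$$
The steps on edge $j$ are then as follows. In Case II we use $\phi_j\le\tau^4$.

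| Step | $s_k$ | $y_k/s_k$ | $w_k\sim$ | $m_k\sim$ |
|---|---|---|---|---|
| Cases I, III | $S_j$ | $P_j$ | $-\phi_j/6$ | $\phi_j^2/6$ |
| Case II, first | $(1-\tau)S_j$ | $P_j+i\tau^2/(1-\tau)$ | $\tau^2$ | $\tau^3\phi_j$ |
| Case II, second | $\tau S_j$ | $P_j-i\tau$ | $-\tau$ | $\tau\phi_j$ |

Since $|g_k|\sim R_j$, (12) shows that $\gamma|g_k|^2=o(m_k)$ in every row. Choose any $f_0$, and define $f_1,f_2,\dots$ by (16).

**Lemma 4.2.** *Let $\varepsilon$ be small, and let a differentiable function interpolate these data. Once the method is at a vertex $X_j$ with direction a positive multiple of $S_j$, all later prescribed steps follow its search directions and are strong Wolfe steps. Moreover, on edge $j$,*
$$\vartheta_k=(-1+o(\phi_j))|s_k|^2,\qquad\text{and in Cases I and III,}\quad z_k\sim\phi_j^2/6. \tag{17}$$

**Proof:** The directions follow by induction, from Lemma 4.1(a) at vertices and from Lemma 4.1(b) and (15) at inserted points.

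We have $m_k=o(\phi_j)$, $p_k=1+O(\phi_j^{3/2})$ and $0\le1-\rho_k\le|s_k|=o(\phi_j)$. So (16) gives the first part of (17). It also gives
$$\rho_kz_k=m_k-\gamma|g_k|^2-(1-\rho_k)p_k .$$
The last two terms are $o(\phi_j^2)$ in Case I, by (12), and vanish in Case III. This gives the second part.

Finally, $g_{k+1}^Ts_k$ is zero if $x_{k+1}$ is a vertex, and equals $\tau g_k^Ts_k$ otherwise. Hence $g_k^Ts_k\sim-|s_k|^2$, and
$$f_k-f_{k+1}=\tfrac16\vartheta_k-\tfrac12(g_k+g_{k+1})^Ts_k\sim\tfrac13|s_k|^2 .$$
The strong Wolfe conditions follow from $\sigma_1<1/3$ and $\tau\le\sigma_2$. ∎

### 4.3 Interpolation

We compare the data with those of $\frac12|x|^2$. Put
$$u_k=f_k-\tfrac12|x_k|^2,\qquad v_k=g_k-x_k,\qquad E_{kl}=u_k-u_l-v_l^T(x_k-x_l).$$
The next lemma covers all pairs of points, including those on different turns of the spiral.

**Lemma 4.3.** *For all $k\ne l$,*
$$|v_k-v_l|=o(1)\,|x_k-x_l|,\qquad |E_{kl}|\le\big(\tfrac16+o(1)\big)|x_k-x_l|^2. \tag{18}$$
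*For two nonadjacent vertices, $\frac16$ can be replaced by $\frac1{12}$. Also $E_{k+1,k}\sim\frac16|s_k|^2$.*

**Proof:** *Consecutive points.* The table of steps gives $v_{k+1}-v_k=y_k-s_k=o(|s_k|)$. By (3),
$$u_{k+1}-u_k=\tfrac12(v_k+v_{k+1})^Ts_k-\tfrac16\vartheta_k. \tag{19}$$
With (17), this yields $E_{k+1,k}\sim\frac16|s_k|^2$ and $E_{k,k+1}\sim-\frac16|s_k|^2$.

*One edge.* Let $U_j,V_j$ be the values of $u,v$ at $X_j$, and let $\tilde U_j,\tilde V_j$ be those at $\tilde X_j$. Then
$$V_{j+1}=-t(\phi_j)S_j,\qquad V_j=V_{j+1}-(P_j-1)S_j,\qquad \tilde V_j=V_{j+1}-\tau(P_j-1)S_j+i\tau^2S_j .$$
Each of these three vectors $v$ satisfies
$$v^TS_j=(-b+o(\phi_j))|S_j|^2,\qquad |v|\sim\tfrac16R_j\phi_j. \tag{20}$$
Sum (19) over the steps on edge $j$. Their squared lengths add up to $6b|S_j|^2$. By (17) and (20) the leading terms cancel, and
$$U_{j+1}-U_j=o(R_j^2\phi_j^3). \tag{21}$$

*Separation of vertices.* Let $r<j$ and $D=|X_r-X_j|$. If $j=r+1$, then $D\sim R_r\phi_r$. We claim that
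$$D\ge(2-o(1))R_r\phi_r\qquad\text{if } j\ge r+2. \tag{22}$$
Put $\Theta=\phi_r+\dots+\phi_{j-1}$, and suppose first that $\Theta\le6$. By (11), $\phi_r-\phi_j\le6\phi_r^{3/2}$. Hence $\phi_l\sim\phi_r$ for $r\le l\le j$, and
$$\ln(R_r/R_j)\sim\Theta\phi_r/3. \tag{23}$$
In particular $R_j\sim R_r$. Now $D\ge2R_j\sin(\Theta/2)$ and $(2-o(1))\phi_r\le\Theta\le6<2\pi$, which gives (22).

If $\Theta>6$, apply (23) at the last index for which the accumulated angle is at most $6$. That angle is $6-o(1)$, and the radii decrease. Hence $D\ge R_r-R_j\ge(2-o(1))R_r\phi_r$, proving the claim.

*Pairs of vertices.* Since $R_l-R_{l+1}\ge\frac14R_l\phi_l^2$, we have
$$\sum_{l=r}^{j-1}R_l\phi_l^2\le4(R_r-R_j)\le4D .$$
By (21), $|U_r-U_j|\le o(1)R_r\phi_rD=o(D^2)$. From $V_j=(\chi(\phi_{j-1})-1)X_j$ and (11),
$$|V_r-V_j|\le o(D)+O(1)R_j(\phi_{r-1}-\phi_{j-1})\le o(D)+O(1)\sum_{l=r}^{j-1}R_l\phi_l^{5/2}=o(D).$$
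By (20), both $|V_r|$ and $|V_j|$ are at most $(\frac16+o(1))R_r\phi_r$. So, for either order of the pair,
$$|E|\le o(D^2)+\big(\tfrac16+o(1)\big)R_r\phi_rD .$$
This proves (18) for vertices, with the constant $\frac1{12}$ when (22) applies.

*Inserted points.* The pair $\tilde X_j,X_{j+1}$ is consecutive and has been treated. In any other pair, replace each inserted point $\tilde X_j$ by $X_{j+1}$. We obtain two distinct vertices, at a distance $D$ that is at least $(1-o(1))|S_j|$ for each replaced point. By (19), (20) and $\tau=o(1)$, each replacement changes $x$ and $v$ by $o(|S_j|)$, and changes $u$ by $o(|S_j|^2)$. All the vectors $v$ involved are $O(D)$, so (18) carries over. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $n\ge2$, $\gamma>0$, $0<\sigma_1<1/3$, $\sigma_1<\sigma_2<1$ and $0<\mu<L$.*

*(a) If $\kappa\ge4$, there are $f\in\mathcal F_{\mu,L}$, $x_0$ and $B_0$ for which Algorithm 1 with exact line searches satisfies (5) and has $\delta_k\ge c/k$ for some $c>0$ and all $k\ge1$.*

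*(b) If $\kappa>4$, there are $f\in\mathcal F_{\mu,L}$ and a run of Algorithm 1 with strong Wolfe steps such that $\delta_k\ge c/\sqrt k$ for some $c>0$ and all $k\ge1$.*

*(c) If $\kappa\ge4$, there are $f\in\mathcal F_{\mu,L}$, $x_0$ and $B_0$ for which the Zhang–Xu method with exact line searches satisfies (5) and $s_k^Ty_k^\sharp>0$ for all $k$, while $\|g_k\|$ has a positive limit. The cluster points of the iterates form a circle.*

*If $\kappa>4$, the matrix $B_0$ may be prescribed arbitrarily. For each $N$, the first $N$ iterations of each example also occur, with the same values and gradients, on a $C^\infty$ function in $\mathcal F_{\mu,L}$. The lower bounds then hold for $k\le N$, with $c$ independent of $N$.*

**Proof:** Use Cases I, II and III, respectively. With $\mu=1/2$ and $\Delta=x_k-x_l$, (6) and (18) give
$$Q_{kl}=E_{kl}+\frac{|\Delta|^2}4-\frac{|\frac12\Delta+v_k-v_l|^2}{\kappa-1}=E_{kl}+\Big(\frac{\kappa-2}{4(\kappa-1)}+o(1)\Big)|\Delta|^2. \tag{24}$$
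If $\kappa>4$, the fraction in parentheses exceeds $\frac16$. So $Q_{kl}>0$ for all $k\ne l$ when $\varepsilon$ is small.

If $\kappa=4$, the fraction equals $\frac16$. In Cases I and III, Lemma 4.3 then gives $Q_{kl}>0$ for all $k\neq l$ except possibly $l=k+1$. For that pair, (7), (14) and (17) give
$$6Q_{k,k+1}=z_k|s_k|^2-2|y_k-s_k|^2\sim\Big(\frac16-\frac1{18}\Big)\phi_k^2|s_k|^2>0 .$$
For $\kappa=4$ we choose a symmetric positive definite $B_0$ with $B_0s_0=-g_0$. This is possible because $g_0^Ts_0<0$.

For $\kappa>4$ we instead add an *entry step*. Fix $J\ge1$, discard the points before $X_J$, and put $R=R_J$ and $e=S_{J-1}/|S_{J-1}|$. For a constant $T\ge10$, start from
$$x'=X_J-TRe,\qquad g'=-TRe .$$
By (13), the step to $X_J$ is exact, with $p=1$ and $w\sim-1/T$. Put $m=-w\tan\omega_{J-1}\sim\phi_J/T$. This exceeds $\gamma|g'|^2=o(\phi_J)$. Define the value at $x'$ by (16).

The decrease in $f$ along this step is $\sim\frac13T^2R^2$, so (5) holds. Lemma 4.1(a) gives the next direction $S_J$. Rotating the data so that $e$ is an eigenvector of the prescribed $B_0$ makes the first direction correct too.

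We must check the pairs that contain $x'$. There $v'=-X_J$ and
$$u'-U_J=\big(-\tfrac16+O(1/T)+o(1)\big)T^2R^2 .$$
All other points have $|x_k|\le R$, $v_k=O(R)$ and $u_k-U_J=O(R^2)$. Hence (18) and (24) hold for these pairs with $O(1/T)+o(1)$ in place of $o(1)$, the constants in $O(1/T)$ being absolute. Taking $T$ large and then $\varepsilon$ small keeps every $Q_{kl}$ positive.

Now fix $\varepsilon$. The data are bounded by (18). Lemma 2.1 supplies $f$ and its smooth finite versions, and Lemma 4.2 shows that the data form a run. Every step ending at a vertex is an exact line search, since $f$ is strictly convex and $g_{k+1}^Ts_k=0$.

It remains to let $j\to\infty$. In Cases I and II, $\phi_{j+1}^{-2}-\phi_j^{-2}$ tends to $2a$ and $4a$, respectively. So $\phi_j$ has exact order $j^{-1/2}$. By (12), $|g_k|^2$ has exact order $k^{-1}$ in Case I and $k^{-1/2}$ in Case II. Every interpolant satisfies $\delta_k\ge|g_k|^2/(2L)$, which proves (a) and (b).

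In Case III, $\phi_{j+1}^{-3/2}-\phi_j^{-3/2}\to\frac32$, so $\phi_j$ has exact order $j^{-2/3}$. Thus $\sum\phi_j^2<\infty$, and both $R_j$ and $|G_j|$ tend to some $R_\infty>0$. Since $\phi_j\to0$ and $\sum\phi_j=\infty$, the cluster points fill the circle of radius $R_\infty$. ∎

**Remark 4.1.** Lemma 4.1 uses only symmetry, positive definiteness and the secant equation. For $n=2$, Theorem 4.1 therefore holds for every update with these properties, including DFP and the convex Broyden class. The loss of linear convergence comes from the modified secant equation itself.

### 4.4 Nonconvex functions

Joining many copies of the second spiral shows that Theorem 3.1(d) is the sharp quantitative form of the convergence theorem of [1].

**Theorem 4.2.** *Let $n,\gamma,\sigma_1,\sigma_2$ be as in Theorem 4.1, and let $L>0$ and $B_0$ be given. There is $c>0$ with the following property. For every large $N$, there is a $C^\infty$ function with $L$-Lipschitz gradient and bounded level sets, and a run of Algorithm 1 on it with strong Wolfe steps and $\delta_0\le1$, such that*
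$$\min_{k\le N}\|g_k\|\ge cN^{-1/6}.$$

**Proof:** Use Case II with $\varepsilon$ small and fixed. Let $J$ be large and $R=R_J$. A *block* is a rotated and translated copy of the data from $X_J$ to a vertex $X_K$ with $R/3\le R_K\le R/2$, with a constant added to the function values.

A block lies in a disc of radius $R$, and its gradients have norm between $R/4$ and $2R$. It has at least $\varepsilon^2R^{-4}$ steps, because $a\phi_J^2(K-J)\ge\ln2$ and $\phi_J=R^2/\varepsilon$.

*Joining the blocks.* Reach the first block by the entry step, with $T=10$ and $e=1$. While $R_j$ falls from $R/2$ to $R/3$, the direction of $S_j$ makes more than a full turn in increments $o(1)$. So in each block we can choose $K$ such that the direction $e'$ of the rotated $S_K$ has real part at least $\frac12$. From the last point of the block take the step $10Re'$. Place the next block so that this step arrives at its first vertex, in the direction of its copy of $S_{J-1}$.

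By (13) and (14), this connecting step has
$$g_+^Ts=0,\qquad p\sim\frac{R_K\phi_K}{10R},\qquad w\sim-\frac{R-R_K}{10R}.$$
Put $m=-w\tan\omega_{J-1}$. By (12), both $p$ and $m$ lie between positive absolute multiples of $\phi_J$, whereas $\gamma|g|^2=o(\phi_J)$. Fix the additive constant of the new block by (16). The decrease along the step is then
$$\tfrac16\big(m+2p+o(\phi_J)\big)|s|^2\ge\tfrac13p|s|^2=-\tfrac13g^Ts .$$
So it is a strong Wolfe step. By Lemmas 4.1(a) and 4.2, the run continues through the new block.

*Interpolation.* The real parts of successive block centres increase by at least $5R-R/2-R=7R/2$. Count the starting point as block zero. Points in blocks $\nu\ne\nu'$ are then at least $|\nu-\nu'|R$ apart. Their function values differ by $O(|\nu-\nu'|R^2)$, and all gradients are $O(R)$. Together with (18) inside the blocks, this gives
$$|g_k-g_l|\le C|x_k-x_l|,\qquad |f_k-f_l-g_l^T(x_k-x_l)|\le C|x_k-x_l|^2$$
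for all pairs, with $C$ absolute. Hence there is an absolute constant $L_0\ge1$ for which (6), with parameters $(-L_0,L_0)$, is positive whenever $k\ne l$. For finitely many blocks, Lemma 2.1 gives a smooth interpolant with $L_0$-Lipschitz gradient.

We bound the interpolant from below, as in Drori and Shamir [6]. In the notation of Lemma 2.1,
$$q_k^*(x)-\tfrac{L_0}2|x|^2=f_k+g_k^T(x-x_k)+\tfrac{L_0}2|x-x_k|^2 .$$
Any finite convex function below all the $q_k^*$ is below $q^*$. Thus, before smoothing, $f$ lies above every convex function that is below all these paraboloids. In particular,
$$f\ge\min_k\Big(f_k-\frac{|g_k|^2}{2L_0}\Big),\qquad f(x)\ge\tfrac{L_0}4|x|^2-\text{const}.$$
By Jensen's inequality, smoothing lowers these bounds by an arbitrarily small constant. So the level sets are bounded, and with $\nu$ blocks we have $\delta_0=O(\nu R^2)$.

*Counting.* Take $\nu=\lfloor c_1R^{-2}\rfloor$, with $c_1$ so small that $\delta_0\le L_0/L$. The run has at least $c_2R^{-6}$ steps, all with $|g_k|\ge R/4$. Choose the least $J$ with $c_2R_J^{-6}\ge N$. Since $R_J\ge R_{J-1}/2$, we get $R\ge c_3N^{-1/6}$.

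Finally, carry out the construction with $\gamma L/L_0$ in place of $\gamma$, and multiply $f$ by $L/L_0$. Rotate the data so that the entry direction is an eigenvector of $B_0$. ∎

## 5 Conclusion

On uniformly convex functions with Lipschitz gradient, with $n\ge2$ and $\sigma_1<1/3$, the method of [1] is guaranteed to converge linearly exactly when $\kappa<4$. Its worst-case error is of order $1/k$ at $\kappa=4$, and of order $1/\sqrt k$ for every larger $\kappa$. Without convexity, the worst-case order of the least gradient norm is $k^{-1/6}$.

The slow runs arise because the function value correction cancels almost all of the measured curvature, while the shift $\gamma\|g_k\|^2$ vanishes near a solution. Keeping a fixed fraction of $s_k^Ty_k$ restores the linear rate for every $\kappa$.

We have not determined the rates for $\sigma_1\ge1/3$. Nor do we know whether $B_0=I$ suffices at $\kappa=4$, or whether the rate $1/\sqrt k$ can occur when every line search is exact.
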